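# Asymptotically Normal Estimation of Unnormalized Statistical Models up to the Critical Number of Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Pihlaja, Gutmann and Hyvärinen introduced a family of estimators for unnormalized models and gave its asymptotic normal distribution for a fixed number of parameters. We determine how fast the number of parameters $D$ can grow with the sample size $N$ if this distribution is to remain attainable. The original estimators can fail when $D$ is of order $\sqrt N$. For each member of the family we construct a corrected estimator with the same asymptotic covariance. Under moment and identifiability conditions, it is asymptotically normal for $D=o(N)$ if the model is analytic in its parameters, for $D=o(N/\log^{2\beta}N)$ if it is Gevrey smooth of order $1+\beta$, and for $D=o(N^{1-1/s})$ if it has $s$ derivatives. No estimator can improve any of these ranges, even with access to the partition function. The results include the normalizing constant and need neither sparsity nor a bounded density ratio. For log-linear models, the method runs in polynomial time.

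## 1 INTRODUCTION

Models that are known only up to normalization tend to have many parameters. The distribution theory of their estimators, however, treats the number of parameters as fixed. Here we find the exact range of dimensions to which this theory can be extended.

The setting is the following. We observe independent points $\mathbf x_1,\dots,\mathbf x_N$ from a density $p_d$, and fit the model
$$\log p_m(\mathbf u;\theta)=\log p_m^0(\mathbf u;\varphi)+c,\qquad \theta=(\varphi,c)\in\mathbb R^D,$$
where $c$ stands for the negative log-partition function. We assume $p_d=p_m(\cdot\,;\theta^\star)$ for some $\theta^\star$. We also draw an independent noise sample $\mathbf y_1,\dots,\mathbf y_{N_n}$ from a known density $p_n$. All densities are positive on a common sample space, which may be discrete. With $q_\theta=p_m(\cdot\,;\theta)/p_n$, Pihlaja et al. (2010) maximize
$$J_g(\theta)=\frac1N\sum_i g_1(q_\theta(\mathbf x_i))-\frac1{N_n}\sum_j g_2(q_\theta(\mathbf y_j)),\qquad g_2'(q)=q\,g_1'(q)>0. \tag{1}$$
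Write $\gamma=N/N_n$, $w_\theta=g_2'(q_\theta)$ and $\psi_\theta=\nabla_\theta\log p_m$, and omit the subscript at $\theta^\star$. Their main result (Theorem 3 there) is that for fixed $D$, the error of the maximizer, multiplied by $\sqrt N$, is asymptotically normal with covariance
$$\Sigma_g=\mathcal I^{-1}\Big(\mathrm E_d[w^2(1+\gamma q)\psi\psi^T]-(1+\gamma)\,\mathrm E_d[w\psi]\,\mathrm E_d[w\psi]^T\Big)\mathcal I^{-1},\qquad \mathcal I=\mathrm E_d[w\psi\psi^T]. \tag{2}$$

Later work has refined this result for fixed $D$. The logistic choice $g_2'(q)=1/(1+\gamma q)$ (Gutmann and Hyvärinen, 2012) minimizes $\Sigma_g$ (Uehara et al., 2018). The noise can be generated by a Markov chain (Riou-Durand and Chopin, 2018), optimized (Chehab et al., 2023), or replaced by a density estimate (Uehara et al., 2020). Ryu et al. (2024) give finite-sample error bounds for exponential families. We know of no limit distribution for this family with growing $D$.

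In other estimation problems, bias is known to be the obstacle. Maximum likelihood generally needs $D=o(\sqrt N)$ (Portnoy, 1988). For general estimating equations, the jackknife reaches $N^{2/3}$ up to logarithms (Lin et al., 2024). For a known functional with $s$ derivatives, the threshold is $N^{1-1/s}$ (Koltchinskii and Zhilova, 2021; Koltchinskii and Li, 2023, following Nemirovski, 2000). Applied to the map from mean to natural parameters of an exponential family, this approach requires the partition function. With expansions of order $\log N$, Chang and Kuchibhotla (2026) reach $D\log^2N=o(N)$ for precision matrices and linear regression.

We obtain the thresholds in Table 1 for nonlinear unnormalized models and for the whole family (1), with matching impossibility results. The main new tool is a variance bound for the expansion of a random fixed point. It uses only second moments and loses no logarithmic factor when the order of the expansion grows.

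| Smoothness in $\theta$ | Indices | Critical dimension $D^\star$ |
|---|---|---|
| $s$ derivatives | $2\le s<\infty$, $\beta=0$ | $N^{1-1/s}$ |
| Gevrey | $s=\infty$, $\beta>0$ | $N/(\log N)^{2\beta}$ |
| Analytic | $s=\infty$, $\beta=0$ | $N$ |

Table 1: The normal limit with covariance (2) is attainable throughout a smoothness class if and only if $D=o(D^\star)$.

Section 2 defines the corrected estimators and states their properties. Section 3 discusses the choices left to the user, section 4 gives examples, and section 5 concludes. All proofs are in the appendix.

## 2 THE CORRECTED ESTIMATOR FAMILY

We first write the true parameter as a fixed point. This leads to the definition of the estimators, after which we state the main theorems.

### 2.1 ESTIMATION AS FIXED POINT PROBLEM

Let $a_\theta=w_\theta\psi_\theta$ and $r_\theta=p_m(\cdot\,;\theta)/p_d$. The gradient of (1) is the data average of $a_\theta$ minus the noise average of $a_\theta q_\theta$. This difference has mean zero at $\theta^\star$ even if $a_\theta$ is replaced by another function (Uehara et al., 2018). We freeze it at a preliminary estimate $\theta_0$ and write $a_0=a_{\theta_0}$. For any invertible matrix $A$, the vector $\theta^\star-\theta_0$ is then a fixed point of
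$$\delta\mapsto\delta+A^{-1}\big(\mathrm E_d[a_0]-\mathrm E_n[a_0\,q_{\theta_0+\delta}]\big). \tag{3}$$

Sample averages estimate this map without bias. Its fixed point is a nonlinear function of the map, but it has a power series whose $k$th term is $k$-linear. Inserting $k$ independent estimates of the map therefore estimates that term without bias.

Estimating Taylor terms on disjoint subsamples is the device of Koltchinskii and Li (2023). It is related to higher-order influence functions (Robins et al., 2008) and to the higher-order orthogonal moments of Bonhomme et al. (2026). We apply it with the whole map (3) as the unknown.

### 2.2 DEFINITION OF THE ESTIMATOR FAMILY

For simplicity let $N$ and $N_n$ be even, and split both samples in half. From the first half we compute a *pilot* $(\theta_0,A)$, which estimates $(\theta^\star,\mathcal I)$; see section 3.2. Fix an order $K\le\min(N,N_n)/2$. If the model has $s$ derivatives, let $Q(\mathbf y;\delta)$ be the Taylor polynomial of $\delta\mapsto q_{\theta_0+\delta}(\mathbf y)$ of degree $\ell=\min(s-1,K)$.

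For each $k\le K$, divide the second half into blocks $B_1,\dots,B_k$, sharing out both data and noise as evenly as possible. Put
$$H_j(\delta)=\delta+A^{-1}\Big(\operatorname*{mean}_{\mathbf x\in B_j}a_0(\mathbf x)-\operatorname*{mean}_{\mathbf y\in B_j}a_0(\mathbf y)Q(\mathbf y;\delta)\Big).$$
For $t\in\mathbb R^k$ near zero, define $\delta(t)$ with $\delta(0)=0$, and then $T_k$, by
$$\delta(t)=\sum_{j=1}^k t_jH_j(\delta(t)),\qquad T_k=\frac1{k!}\,\frac{\partial^k\delta}{\partial t_1\cdots\partial t_k}(0). \tag{4}$$
The estimate from this half is
$$\tilde\theta=\theta_0+T_1+\dots+T_K. \tag{5}$$
We exchange the halves and average the two results. This average is our estimator $\tilde\theta_g$.

Let $J_g^{h}$ be the objective (1) computed on the second half. Then $T_1=A^{-1}\nabla J_g^{h}(\theta_0)$ is an ordinary scoring step. The later terms remove its bias, starting with $T_2=\frac12\{H_1'(0)H_2(0)+H_2'(0)H_1(0)\}$.

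### 2.3 PROPERTIES OF THE ESTIMATOR FAMILY

The model, $\theta^\star$, $p_n$, $g$ and $\gamma$ may all change with $N$. We keep fixed a constant $L\ge1$ and a pair $(s,\beta)$ from Table 1. Let $\|\cdot\|_p$ be the $L^p$ norm for the measure
$$d\mu=\{1+w^2(1+\gamma q)\}\,p_d\,d\mathbf u,$$
which contains the weight appearing in (2). The following conditions refer to all unit vectors $v$ and all $\theta$ with $|\theta-\theta^\star|\le1/L$. The symbol $\partial_v$ denotes the derivative in $\theta$ along $v$.

1. The model is $C^s$ in $\theta$, and $\|\partial_v^jr_\theta\|_4\le L^{j+1}(j!)^{1+\beta}$ for all integers $0\le j\le s$.
2. $\|v^T\psi\|_8\le L$, and $\|v^T(\psi_\theta-\psi)\|_8+\|w_\theta/w-1\|_8\le L|\theta-\theta^\star|$.
3. $v^T\mathcal Iv\ge1/L$ and $\gamma\le L$.
4. From any fixed fraction of the samples one can compute $\bar\theta$ with $|\bar\theta-\theta^\star|\xrightarrow{P}0$.
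5. $\mu\{w(1+\gamma q)>N^{1/4}\}\to0$.

Conditions 1 and 2 are moment bounds in one direction at a time. Condition 3 is a uniform version of the full-rank condition of Pihlaja et al. (2010). Condition 4 asks for no rate, and section 3.2 derives it from identifiability. Condition 5 is used for the central limit theorem. Given condition 1, it is automatic for a fixed problem. It always holds for the logistic nonlinearity.

**Theorem 1.** (Finite-sample bound) *Assume conditions 1–3, and fix the pilot. Put $\eta=|\theta_0-\theta^\star|$, $\zeta=\|A-\mathcal I\|$ (operator norm) and*
$$\varepsilon=\zeta+K^{\beta/2}\Big(\eta+\sqrt{(D+K)/N}\Big)^{1/2}.$$
*There are $\varepsilon_0,C>0$, depending only on $(L,s,\beta)$, such that for $\varepsilon\le\varepsilon_0$ and every unit vector $v$,*
$$\Big(\mathrm E\big|v^T\{\tilde\theta-\theta^\star-\mathcal I^{-1}\nabla J_g^{h}(\theta^\star)\}\big|^2\Big)^{1/2}\le\frac{C\varepsilon}{\sqrt N}+(C\varepsilon)^{K+1}+C\eta^s. \tag{6}$$
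*The last term is absent if $s=\infty$.*

The first term accounts for all the variance added by the corrections, and its constant depends on neither $D$ nor $K$. The other two terms are the remaining bias. Letting $K$ grow gives our main result.

**Theorem 2.** (Asymptotic normality) *Assume conditions 1–4 and $D=o(D^\star)$. Use the pilot of Theorem 4(a) below and $K=\lceil\kappa\log N\rceil$, with any fixed $\kappa>0$. Then for every sequence of unit vectors $v$,*
$$\sqrt N\,v^T(\tilde\theta_g-\theta^\star)=\sqrt N\,v^T\mathcal I^{-1}\nabla J_g(\theta^\star)+o_P(1). \tag{7}$$
*If also condition 5 holds and $v^T\Sigma_gv\to\tau^2$, then*
$$\sqrt N\,v^T(\tilde\theta_g-\theta^\star)\xrightarrow{d}\mathcal N(0,\tau^2). \tag{8}$$
*In that case $\tau^2$ is consistently estimated by the sample variance of $v^TA^{-1}a_0(\mathbf x)$ plus $\gamma$ times that of $v^TA^{-1}a_0(\mathbf y)q_{\theta_0}(\mathbf y)$, both taken over the second half.*

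This gives confidence intervals for any linear combination of the parameters with $\tau>0$, including the log-partition function. Joint normality of a fixed number of combinations follows by the Cramér–Wold device. The next theorem shows that the growth condition cannot be weakened.

We call a nonlinearity *regular* if $t\mapsto\log g_2'(e^t)$ is smooth, with derivative bounded uniformly in $t$ and $N$. The logistic nonlinearity and all five examples of Pihlaja et al. (2010) are regular.

**Theorem 3.** (Necessity) *Fix $(s,\beta)$, a ratio $\gamma>0$ and a regular nonlinearity. Suppose that $D/D^\star$ does not tend to zero. Then along a subsequence of sample sizes there are models with $D$ parameters, noise densities, sets of true values, unit vectors $v$ and a number $\tau^2$ with these properties:*

*(a) For every sequence of true values from these sets, conditions 1–5 hold with a common $L$, and $v^T\Sigma_gv\to\tau^2$.*

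*(b) No estimator satisfies (8) for all such sequences.*

The estimator in (b) may use the partition function and unlimited computation.

For log-linear models, the assumptions of Theorem 2 take a simple form.

**Corollary 1.** *Let $p_m(\mathbf u;\theta)=p_0(\mathbf u)\exp\{\theta^T\psi(\mathbf u)\}$, where the last coordinate of $\psi$ is one. Assume that the nonlinearity is regular, that condition 3 holds, and that $\int\exp(|v^T\psi|/L)\,d\mu\le L$ for all unit $v$. If $D=o(N)$, then conditions 1–4 hold with $s=\infty$, $\beta=0$ and a larger constant, so that Theorem 2 applies.*

## 3 DESIGN PARAMETERS OF THE ESTIMATOR FAMILY

The user chooses the nonlinearities and the noise, the pilot, and the order of the correction. We discuss them in this order.

### 3.1 CHOICE OF NONLINEARITIES AND NOISE

The correction leaves $\Sigma_g$ unchanged. Comparisons based on (2), such as the optimality of the logistic nonlinearity, therefore apply up to the critical dimension. For that nonlinearity $d\mu\le2p_d\,d\mathbf u$, so the moment conditions concern only the data distribution.

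**Corollary 2.** *Assume conditions 1–4 and $D=o(D^\star)$, and use the logistic nonlinearity. If $\mathrm E_d[\gamma q/(1+\gamma q)]\to0$, then the $\varphi$-block of $\Sigma_g$ differs from the inverse Fisher information of the normalized model by $o(1)$ in operator norm. Hence the limiting variance in (8) is the Cramér–Rao bound for every linear combination of $\varphi$.*

Condition 3 requires the noise to overlap the data. With poorly matched noise, $\Sigma_g$ itself can be exponentially large (Lee et al., 2022), and our correction does not repair this.

### 3.2 CHOICE OF THE PILOT

**Theorem 4.** (Pilot estimation) *Assume conditions 1–3 and $D=o(N)$.*

*(a) Under condition 4, half of the samples suffice to compute a pilot with $\eta=O_P(\sqrt{D/N})$ and $\zeta=o_P(1)$.*

*(b) Condition 4 holds if $\theta^\star$ lies in a known set $\Theta$ of bounded diameter and, for each $t>0$,*
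$$\Delta(\theta)=\int(p_d+p_n)\Big(\frac{q_\theta}{1+q_\theta}-\frac q{1+q}\Big)^2$$
*is bounded away from zero on $\{\theta\in\Theta:|\theta-\theta^\star|\ge t\}$, uniformly in $N$.*

*(c) Under the assumptions of Corollary 1, maximize the logistic objective on any fixed fraction of the samples. The maximizer exists with probability tending to one and has error $O_P(\sqrt{D/N})$. In particular, condition 4 holds.*

The pilot in (a) uses a truncated sample covariance and $O(\log N)$ scoring steps. Part (b) uses a grid search and is only an existence result. Part (c) is a convex problem.

### 3.3 CHOICE OF THE ORDER

The derivatives in (4) can be computed recursively. Consider a log-linear model. For $S\subset\{1,\dots,k\}$, let $\delta_S$ and $e_S(\mathbf y)$ be the coefficients of $\prod_{j\in S}t_j$ in $\delta(t)$ and in $\exp\{\psi(\mathbf y)^T\delta(t)\}$. Then $e_\emptyset=1$ and $\delta_{\{j\}}=H_j(0)$. Comparing coefficients gives
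$$\delta_S=\sum_{j\in S}\Big(\delta_{S\setminus j}-A^{-1}\operatorname*{mean}_{\mathbf y\in B_j}a_0\,q_{\theta_0}\,e_{S\setminus j}\Big)\quad(|S|\ge2),\qquad e_S=\sum_{U\subset S,\ \min S\in U}(\psi^T\delta_U)\,e_{S\setminus U}.$$
Finally, $T_k=\delta_{\{1,\dots,k\}}/k!$.

Given the features and $A^{-1}$, all corrections together take $O(3^K(N+N_n)D)$ arithmetic operations. This is the cost of $O(N^{1.1\kappa})$ gradient evaluations, and Theorem 2 allows $\kappa$ to be arbitrarily small.

## 4 EXAMPLES

Consider first a fully visible Boltzmann machine on $\{-1,1\}^n$, with uniform noise, bounded $\gamma$ and the logistic nonlinearity. The features $u_i$, $u_iu_j$ and $1$ are orthonormal under $p_n$. By hypercontractivity, a unit combination of them has $L^p(p_n)$ norm at most $p-1$ for $p\ge2$. If $|\varphi^\star|$ is below a small absolute constant, then $\mathrm E_n(q-1)^2$ is small, and the Cauchy–Schwarz inequality gives the assumptions of Corollary 1. Thus $N\gg n^2$ observations suffice, whereas $D=o(\sqrt N)$ would require $N\gg n^4$.

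For a nonlinear example, let $p_n$ be standard Gaussian and $p_m=p_n(\mathbf u)\exp\{G(\mathbf B\mathbf u)+c\}$. The unknown matrix $\mathbf B$ has a fixed number of rows. The fixed function $G$ is bounded and holomorphic on a strip around the real space, as is a multi-layer tanh network. For a direction with matrix part $\mathbf V$, Cauchy's estimate gives $|\partial_v^jr_\theta|\le C^{j+1}j!\,(1+|\mathbf V\mathbf u|)^j$. For a fixed regular nonlinearity and bounded $\gamma$, Gaussian moments then give conditions 1, 2 and 5 with $\beta=1/2$. If conditions 3 and 4 hold, the input dimension may be $o(N/\log N)$.

Our last example shows that a correction is needed. Let $p_n$ be standard Gaussian on $\mathbb R^n$ and
$$p_m(\mathbf u;\theta)=p_n(\mathbf u)\exp(\varphi^T\mathbf u+c),\qquad c^\star=-|\varphi^\star|^2/2. \tag{9}$$

**Theorem 5.** (Bias without correction) *In model (9), fix $\gamma>0$ and a regular nonlinearity. Let $\theta^\star=0$ and $D/\sqrt N\to b\in(0,\infty)$. Every stationary point $\hat\theta$ of $J_g$ with $|\hat\theta|=O_P(\sqrt{D/N})$ satisfies*
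$$\sqrt N\,\hat c\xrightarrow{P}(\gamma-1)b/2 .$$

By Theorem 4(c), this includes Noise Contrastive Estimation with the logistic nonlinearity. For $\gamma\ne1$ it therefore violates (8) at $D\asymp\sqrt N$. The corrected estimator satisfies (8) in the same model for all $D=o(N)$.

## 5 CONCLUSIONS

We extended the asymptotic normality theorem of Pihlaja et al. (2010) from fixed dimension to the largest possible range of dimensions in three smoothness classes. The corrected estimators use the same two samples as the original ones, keep their covariance, and never evaluate the partition function.

The extension needs explicit moment conditions, and the estimators are no longer maximizers of a single objective. For nonlinear models, finding a consistent starting point can still be computationally hard. We have not optimized the constants in (6) or studied moderate sample sizes numerically.

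## APPENDIX: PROOFS

Constants $C$ and $c_0>0$ may change from line to line, and do not depend on $N$, $D$ or $K$. We write $\operatorname{rms}(Y)=(\mathrm E|Y|^2)^{1/2}$.

Condition 1 with $j=0$ bounds the mass of $\mu$ by $L^4$. By conditions 1–2 and Hölder's inequality,
$$\|v^Ta_\theta/w\|_4\le C,\qquad\|v^T(a_\theta-a)/w\|_4+\|r_\theta-1\|_4\le C|\theta-\theta^\star|. \tag{10}$$
Since $w\le1+w^2$, we have $|\mathrm E_d[wf]|\le\|f\|_1$. Consequently
$$|\mathrm E_d[a_\theta f]|\le C\|f\|_4,\qquad\|\mathrm E_d[a_\theta\psi^T]-\mathcal I\|\le C|\theta-\theta^\star|. \tag{11}$$
If a block $B$ contains at least a fraction $\nu$ of each sample, the definition of $\mu$ gives
$$\operatorname{Var}\Big(\operatorname*{mean}_{\mathbf x\in B}wf_1-\operatorname*{mean}_{\mathbf y\in B}wqf_2\Big)\le\frac{\|f_1\|_2^2+\|f_2\|_2^2}{\nu N}. \tag{12}$$

### A.1 EXPANSION OF A RANDOM FIXED POINT

Let $\mathcal P$ be the finite-dimensional space of polynomial maps $\mathbb C^D\to\mathbb C^D$ of degree at most $\ell$, with norm $\|h\|=\sup_{|z|\le1}|h(z)|$. Cauchy's estimate bounds the operator norm of $h'(z)$ by $2\|h\|$ for $|z|\le1/2$. So if $\|h\|<1/2$, the map $h$ is a contraction of the ball $|z|\le1/2$. Its fixed point $F(h)$ satisfies $|F(h)|\le\|h\|$. By the implicit function theorem, $F$ is holomorphic and
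$$F'(h)\xi=\{\mathrm{Id}-h'(F(h))\}^{-1}\xi(F(h)). \tag{13}$$
Let $F_k=F^{(k)}(0)/k!$. This is a symmetric $k$-linear map on all of $\mathcal P$, and it is real on polynomials with real coefficients. Cauchy's estimate on the circle $|\lambda|=1/(4\|h\|)$, applied to $F(\lambda h)$, gives
$$|F_k(h,\dots,h)|\le(4\|h\|)^k,\qquad F(h)=\sum_{k\ge1}F_k(h,\dots,h)\quad\text{if }\|h\|<1/4. \tag{14}$$

**Lemma 1.** *Let $k\ge2$, and let $h_1,\dots,h_k$ be independent random elements of $\mathcal P$ with real coefficients and common mean $h$. Suppose that $\xi_j=h_j-h$ satisfies*
$$\operatorname{rms}(b^T\xi_j(z))\le\sqrt k\,\sigma|b|\qquad(b\in\mathbb C^D,\ |z|\le2). \tag{15}$$
*Then for every real unit vector $v$, with an absolute constant $C$,*
$$\operatorname{Var}\big(v^TF_k(h_1,\dots,h_k)\big)^{1/2}\le2\sigma\Big\{C\big(\|h\|+\sigma\sqrt{D+k}\big)\Big\}^{k-1}.$$

*Proof.* The mean and variance of a multilinear form in independent vectors depend only on the means and covariances of these vectors. The same is true of (15). We may therefore assume that the coefficient vector of each $h_j$ is Gaussian.

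By the Efron–Stein inequality, the variance is at most
$$\sum_{j=1}^k\mathrm E\big|v^TF_k(h_1,\dots,h_{j-1},\xi_j,h_{j+1},\dots,h_k)\big|^2. \tag{16}$$
We bound the term $j=k$; the argument for the others is the same. Put $m=k-1$.

First let $f\in\mathcal P$ be deterministic and nonzero. The coefficient of $\lambda^m$ in $v^TF'(\lambda f)\xi_k$ is $k\,v^TF_k(f,\dots,f,\xi_k)$. On the circle $|\lambda|=1/(4\|f\|)$, formula (13) gives
$$v^TF'(\lambda f)\xi_k=b_\lambda^T\xi_k(z_\lambda)$$
with deterministic $|b_\lambda|\le2$ and $|z_\lambda|\le1/4$. Cauchy's formula, Minkowski's inequality and (15) yield
$$\operatorname{rms}\big(v^TF_k(f,\dots,f,\xi_k)\big)\le\frac{2\sigma}{\sqrt k}(4\|f\|)^m. \tag{17}$$

For $\epsilon\in\{-1,1\}^m$ put $f_\epsilon=\sum_{j\le m}\epsilon_jh_j$. The polarization identity reads
$$F_k(h_1,\dots,h_m,\xi_k)=\frac1{2^mm!}\sum_\epsilon\epsilon_1\cdots\epsilon_m\,F_k(f_\epsilon,\dots,f_\epsilon,\xi_k).$$
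As $f_\epsilon$ is independent of $\xi_k$, we can apply (17) conditionally and obtain
$$\operatorname{rms}\big(v^TF_k(h_1,\dots,h_m,\xi_k)\big)\le\frac{2\sigma}{\sqrt k}\,\frac{4^m}{m!}\max_\epsilon\big(\mathrm E\|f_\epsilon\|^{2m}\big)^{1/2}. \tag{18}$$

Now $\|f_\epsilon\|\le m\|h\|+\|G\|$, where $G=\sum_{j\le m}\epsilon_j\xi_j$. The norm $\|G\|$ is the supremum of the centered Gaussian process $\operatorname{Re}b^TG(z)$ over $|b|,|z|\le1$. For $|z|\le2$ we have
$$\operatorname{rms}(b^TG(z))\le\sqrt{mk}\,\sigma|b|\le2m\sigma|b|.$$
By Cauchy's estimate for $L^2$-valued functions, the increments of the process have standard deviation at most $2m\sigma(|b-b'|+|z-z'|)$. The Sudakov–Fernique comparison with a linear process on $\mathbb R^{4D}$ gives $\mathrm E\|G\|\le Cm\sigma\sqrt D$. Gaussian concentration bounds the $L^{2m}$ norm of $\|G\|-\mathrm E\|G\|$ by $Cm\sigma\sqrt m$. Thus
$$\big(\mathrm E\|f_\epsilon\|^{2m}\big)^{1/2}\le m^m\big(\|h\|+C\sigma\sqrt{D+k}\big)^m.$$
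Insert this in (18), use $m^m\le e^mm!$, and sum the $k$ terms of (16). ∎

### A.2 PROOF OF THEOREM 1

Put $\lambda=\eta+\sqrt{(D+K)/N}$ and $\rho=(\lambda K^{-\beta})^{1/2}$. Then
$$\lambda/\rho\le\varepsilon,\qquad\rho\le\rho K^\beta\le\varepsilon,\qquad\eta K^\beta\le\varepsilon^2. \tag{19}$$
For small $\varepsilon_0$, we have $\eta\le1/L$ and $\|A^{-1}\|\le2L$.

*The mean map.* The function $R(\delta)=Q(\cdot\,;\delta)/q$ is the Taylor polynomial of $r_{\theta_0+\delta}$. For real $\delta$, its term of degree $j$ has $\|\cdot\|_4$ norm at most $L(L|\delta|)^j(j!)^\beta$. Polarization and separation of real and imaginary parts extend this bound to complex $\delta$, at the cost of a factor $(2e)^j$.

Let $|\delta|\le2\rho$. Since $j!\le2K^{j-2}$ for $2\le j\le K$, (19) shows that the terms of degree at least two sum to $O(\rho^2)$. The terms of degree zero and one are $1+O(\eta)$ and $\psi^T\delta+O(\eta\rho)$, by condition 1 with $j=1,2$. Hence
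$$\|R(\delta)-1-\psi^T\delta\|_4\le C(\eta+\rho^2),\qquad\|R(\delta)\|_4\le C. \tag{20}$$
Every $H_j$ has mean $H(\delta)=\delta+A^{-1}\mathrm E_d[a_0(1-R(\delta))]$. By (11), (19) and (20),
$$|H(\delta)|\le C(\zeta\rho+\eta+\rho^2)\le C\varepsilon\rho.$$
Define $h_j(z)=H_j(\rho z)/\rho$ and $h(z)=H(\rho z)/\rho$, so that $\|h\|\le C\varepsilon$. The solution of (4) is $\delta(t)=\rho F(\sum_jt_jh_j)$. Therefore
$$T_k=\rho F_k(h_1,\dots,h_k),\qquad\mathrm ET_k=\rho F_k(h,\dots,h).$$

*Variance.* Each block contains at least a fraction $1/(4k)$ of both samples. By (10), (12) and (20), hypothesis (15) holds with $\sigma=C/(\rho\sqrt N)$. By (19), $\sigma\sqrt{D+k}\le C\varepsilon$. Lemma 1 gives
$$\sum_{k=2}^K\operatorname{rms}\big(v^T(T_k-\mathrm ET_k)\big)\le\frac C{\sqrt N}\sum_{k\ge2}(C\varepsilon)^{k-1}\le\frac{C\varepsilon}{\sqrt N}.$$
The variable $v^T\{T_1-\mathcal I^{-1}\nabla J_g^{h}(\theta^\star)\}$ has mean $v^T\mathrm ET_1$. It has the form in (12), with
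$$f_1=v^T(A^{-1}a_0-\mathcal I^{-1}a)/w,\qquad f_2=v^T(A^{-1}a_0r_{\theta_0}-\mathcal I^{-1}a)/w. \tag{21}$$
By (10), both functions have $\|\cdot\|_2$ norm at most $C(\zeta+\eta)$. Its standard deviation is thus also at most $C\varepsilon/\sqrt N$.

*Bias.* By (14), $\sum_{k\le K}\mathrm ET_k$ is within $(C\varepsilon)^{K+1}$ of $\rho F(h)$. The vector $\delta^\star=\theta^\star-\theta_0$ lies in the ball of radius $\rho/2$. On this ball $H$ has Lipschitz constant at most $1/2$ and fixed point $\rho F(h)$. Using (11), $r_{\theta^\star}=1$ and Taylor's formula with integral remainder,
$$|\rho F(h)-\delta^\star|\le2|H(\delta^\star)-\delta^\star|\le C\|1-R(\delta^\star)\|_4\le C(L\eta)^{\ell+1}((\ell+1)!)^\beta.$$
If $\ell=s-1$, this is at most $C\eta^s$. If $\ell=K$, it is at most $(C\eta K^\beta)^{K+1}\le(C\varepsilon)^{K+1}$. Adding the bounds proves (6). ∎

### A.3 PROOF OF THEOREM 4

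(a) Split the half into three nearly equal parts. Compute $\bar\theta$ from the first part and condition on it. The vector $b=w_{\bar\theta}^{1/2}\psi_{\bar\theta}(\mathbf x)$ satisfies, by condition 2,
$$\mathrm E_d(v^Tb)^4\le C,\qquad\|\mathrm E_d[bb^T]-\mathcal I\|\le C|\bar\theta-\theta^\star|.$$
In particular $\mathrm E_d|b|^4\le CD^2$. Replace $b$ by zero when $|b|^2>\sqrt{DN}$. This event has probability at most $CD/N$, so by Cauchy–Schwarz the second moment matrix changes by at most $C\sqrt{D/N}$ in operator norm. Let $A$ be the average of the truncated $bb^T$ over the data in the second part.

If $D\le N^{1/4}$, the mean squared Frobenius norm of $A-\mathrm EA$ is at most $CD^2/N\to0$. Otherwise we use Theorem 1 of Tikhomirov (2018) with $p=4$. It states that for $N'\ge2D$ independent copies of a centered vector $b$ with covariance $S$ and $\mathrm E(v^Tb)^4\le M(v^TSv)^2$ for all $v$, the sample covariance $\hat S$ satisfies
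$$\|\hat S-S\|\le C\|S\|\Big(\frac1{N'}\max_ib_i^TS^{-1}b_i+\sqrt{MD/N'}\,\log^4\frac{N'}D\Big)$$
with probability at least $1-1/D$. Multiplying our vectors by random signs centers them without changing $A$. By the truncation and condition 3, the bound tends to zero. Hence $\zeta=o_P(1)$.

Now condition also on $A$, and put $\Gamma(\theta)=\theta+A^{-1}\mathrm E_d[a_{\bar\theta}(1-r_\theta)]$. By Taylor's formula and (11),
$$|\Gamma(\theta)-\theta^\star|\le C\big(\zeta+|\bar\theta-\theta^\star|+|\theta-\theta^\star|\big)|\theta-\theta^\star|.$$
Take a ball around $\bar\theta$ with a small constant radius, depending on $(L,s,\beta)$. With probability tending to one, it contains $\theta^\star$, and the right side is at most $|\theta-\theta^\star|/2$ throughout the ball.

Starting from $\bar\theta$, make $m=\lfloor\frac12\log_2N\rfloor$ steps. In step $i$, apply the sample version of $\Gamma$, formed as in (3), and project onto the ball. Use a fresh block from the third part, containing a fraction of order $2^{i-m}$ of both samples. By (12), the root mean squared errors satisfy
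$$e_i\le e_{i-1}/2+C\,2^{(m-i)/2}\sqrt{D/N}.$$
Thus $e_m\le C\sqrt{D/N}$, and we take the last iterate as $\theta_0$.

(b) Use (1) with the bounded pair $g_1(q)=-(1+q)^{-2}$ and $g_2(q)=q^2(1+q)^{-2}$. Direct calculation gives $\mathrm EJ_g(\theta^\star)-\mathrm EJ_g(\theta)=\Delta(\theta)$. Near $\theta^\star$ we have $\Delta(\theta)\le\mathrm E_d(r_\theta-1)^2\le C|\theta-\theta^\star|^2$.

Let $\bar\theta$ maximize this objective over a $(D/N)$-net of $\Theta$. The net can be chosen with log-cardinality at most $D\log(CN/D)=o(N)$. Hoeffding's inequality and a union bound give uniform convergence on the net. Hence $\Delta(\bar\theta)=o_P(1)$, which implies consistency.

(c) We write the proof for the full samples; taking a fixed fraction changes only constants. Let $\pi=\gamma q/(1+\gamma q)$. By Cauchy–Schwarz,
$$L^{-2}\le(v^T\mathcal Iv)^2\le\|v^T\psi\|_2^2\;\mathrm E_d[(1-\pi)(v^T\psi)^2],$$
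so the last expectation is at least $c_0$. Up to a constant, the negative logistic objective is the convex function
$$\mathcal L(\theta)=\frac1N\sum_{\mathbf u}\log(1+\gamma q_\theta(\mathbf u))-\frac1N\sum_i\log q_\theta(\mathbf x_i),$$
where $\mathbf u$ runs over both samples. Its gradient at $\theta^\star$ has mean zero and mean squared norm at most $CD/N$.

Put $\chi(t)=e^{-|t|}+|t|-1$. This function is 1-Lipschitz and at least $t^2/2-|t|^3/6$. The second derivative of $t\mapsto\log(1+\gamma qe^t)$ is at least $\pi(1-\pi)e^{-|t|}$, as in Bach (2010). Therefore
$$\mathcal L(\theta^\star+\delta)-\mathcal L(\theta^\star)-\delta^T\nabla\mathcal L(\theta^\star)\ge Y(\delta):=\frac1N\sum_{\mathbf u}\pi(1-\pi)\chi(\psi^T\delta).$$
We have $\mathrm EY(\delta)=\mathrm E_d[(1-\pi)\chi(\psi^T\delta)]\ge c_0|\delta|^2-C|\delta|^3$. Symmetrization and the contraction inequality, with independent signs $\epsilon_{\mathbf u}$, give
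$$\mathrm E\sup_{|\delta|\le\rho}|Y-\mathrm EY|\le4\rho\,\mathrm E\Big|\frac1N\sum_{\mathbf u}\epsilon_{\mathbf u}\pi(1-\pi)\psi\Big|\le C\rho\sqrt{D/N}.$$
Take $\rho=M\sqrt{D/N}$ with $M$ fixed. For large $N$, Markov's inequality shows that $\mathcal L(\theta^\star+\delta)>\mathcal L(\theta^\star)$ on the whole sphere $|\delta|=\rho$, with probability at least $1-C/M$. By convexity, a minimizer then exists and all minimizers lie inside the sphere. ∎

### A.4 PROOFS OF THEOREM 2 AND THE COROLLARIES

*Theorem 2.* Theorem 4(a) and $D=o(D^\star)$ give $\varepsilon=o_P(1)$. For finite $s$ they also give $\sqrt N\eta^s=o_P(1)$. Once $C\varepsilon\le e^{-1/\kappa}$, we have $(C\varepsilon)^{K+1}\le1/N$. Apply Theorem 1 to each half, conditionally on its pilot. The two half-sample gradients average to $\nabla J_g(\theta^\star)$, which proves (7).

Put $f=v^T\mathcal I^{-1}\psi$ and $W=w(1+\gamma q)$. The leading term of (7) is
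$$N^{-1/2}\sum_i(wf)(\mathbf x_i)-N^{-1/2}\sum_j(\gamma qwf)(\mathbf y_j).$$
It has mean zero and variance $v^T\Sigma_gv$. For $t>0$, the Lindeberg sum of its terms is at most
$$\int f^2\,\mathbf 1\{W|f|>t\sqrt N\}\,d\mu\le\|f\|_4^2\Big(\mu\{W>N^{1/4}\}+\mu\{|f|>tN^{1/4}\}\Big)^{1/2}\to0.$$
Each term has mean $O(N^{-1/2})$, so the centered terms also satisfy Lindeberg's condition. This proves (8).

The same condition gives a weak law for the sums of squares. So the variance estimate is consistent when computed with $(\theta^\star,\mathcal I)$. Using the pilot instead changes its square root by $O_P(\|f_1\|_2+\|f_2\|_2)=o_P(1)$, with $f_1,f_2$ from (21). ∎

*Corollary 1.* With $t=\psi^T(\theta-\theta^\star)$, we have $\partial_v^jr_\theta=(v^T\psi)^je^t$, $\psi_\theta=\psi$ and $|w_\theta/w-1|\le C|t|e^{C|t|}$. The exponential moment gives $\|v^T\psi\|_p\le Cp$. It also bounds $\|e^{C|t|}\|_{16}$ on a ball of small constant radius. Conditions 1 and 2 follow by Hölder's inequality, and condition 4 by Theorem 4(c). ∎

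*Corollary 2.* Let $e$ be the unit vector of the coordinate $c$. Since $w(1+\gamma q)=1$ and $\mathrm E_d[w\psi]=\mathcal Ie$, formula (2) becomes $\Sigma_g=\mathcal I^{-1}-(1+\gamma)ee^T$. By Cauchy–Schwarz,
$$\|\mathcal I-\mathrm E_d[\psi\psi^T]\|\le C(\mathrm E_d[1-w])^{1/2}\to0.$$
Both matrices have bounded inverses. The $\varphi$-block of $\mathrm E_d[\psi\psi^T]^{-1}$ is the inverse of $\operatorname{Cov}_d(\nabla_\varphi\log p_m^0)$, and this covariance is the Fisher information. ∎

### A.5 PROOF OF THEOREM 3

We first record some facts about model (9) with $|\varphi^\star|\le1$. Both $|\log q|$ and $|\log w|$ are at most $C(1+|\mathbf u^T\varphi^\star|)$. Gaussian integrability therefore gives conditions 1, 2 and 5, with $s=\infty$ and $\beta=0$.

Rotate $\varphi^\star$ onto the first axis. The matrices in (2) then split into a $2\times2$ block for $(\varphi_1,c)$ and a multiple of the identity. These blocks do not depend on $D$ and are continuous in $|\varphi^\star|$, and those of $\mathcal I$ are positive definite. This gives condition 3. At $\varphi^\star=0$ we have $\Sigma_g=\operatorname{diag}(1+\gamma,\dots,1+\gamma,0)$.

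In both constructions below, the true values lie within $o(1)$ of a known point, so condition 4 is trivial. Pass to a subsequence on which $D\ge c_0D^\star$ and $D/N\to\alpha\in[0,\infty]$. Put $m=n-1=D-2$.

**Case $\alpha>0$.** We use model (9), which belongs to every smoothness class, and take $v$ to be the coordinate $c$. Choose $a\in(0,1/2)$ so small that the value $\tau^2$ of $v^T\Sigma_gv$ at $|\varphi^\star|=a$ is less than $\alpha/2$.

Let $P_0$ be the law of the samples for $\varphi^\star=(a,0,\dots,0)$. Let $P_1$ be the uniform mixture of the laws for $\varphi^\star=(a,\pm b,\dots,\pm b)$, where $mb^2=N^{-1/2}$. A direct Gaussian calculation gives
$$1+\chi^2(P_1,P_0)=\cosh(Nb^2)^m\le\exp\{N/(2m)\}\to\exp\{1/(2\alpha)\}.$$
Suppose that an estimator $\hat c$ satisfies (8) along all sequences of these true values. The convergence is then uniform over the signs. So $\sqrt N(\hat c+a^2/2)$ tends to $\mathcal N(0,\tau^2)$ under $P_0$, and to $\mathcal N(-1/2,\tau^2)$ under $P_1$. The $\chi^2$ divergence does not increase under mappings and is lower semicontinuous under weak convergence. Hence $\exp\{1/(4\tau^2)\}\le\exp\{1/(2\alpha)\}$, which contradicts $\tau^2<\alpha/2$.

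**Case $\alpha=0$.** Here $s<\infty$ or $\beta>0$. We adapt the bump construction of Nemirovski (2000), also used by Koltchinskii and Zhilova (2021).

By the Gilbert–Varshamov bound, there is a set $\Omega\subset\{-1,1\}^m$ with $|\Omega|\ge e^{m/8}$ and pairwise Hamming distances at least $m/4$. The points $z_\omega=\omega/(4\sqrt N)$ have norm $\lambda=\frac14\sqrt{m/N}\to0$ and mutual distances at least $\lambda$. Let $\omega$ be uniform on $\Omega$, and let the data follow $\mathcal N((0,z_\omega),\mathrm{Id})$.

The mutual information between $\omega$ and the samples is at most $N\lambda^2/2=m/32$. By Fano's inequality, every estimate of $\omega$ errs with probability at least $1/2$ for large $m$. Hence there is a coordinate $i$ such that every estimate of $\omega_i$ errs with probability at least $1/16$. Otherwise, with probability above $1/2$ fewer than $m/8$ coordinates would be wrong, and the nearest element of $\Omega$ would be $\omega$.

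Let $B_0$ be a smooth function that equals one near zero and vanishes on $[1/5,\infty)$. With $\tau^2=1+\gamma$, define
$$f(z)=\frac{2\tau}{\sqrt N}\sum_{\omega\in\Omega}\omega_i\,B_0\big(|z-z_\omega|^2/\lambda^2\big).$$
The summands have disjoint supports. For $\varphi=(\varphi_1,z)$ and $\mathbf u=(u_1,\mathbf u')$, take standard Gaussian noise and the model
$$p_m(\mathbf u;\theta)=p_n(\mathbf u)\exp\{(\varphi_1+f(z))u_1+z^T\mathbf u'+c\}.$$
The true values are $\varphi_1^\star=-2\tau\omega_i/\sqrt N$, $z^\star=z_\omega$ and $c^\star=-\lambda^2/2$. They produce the data laws above.

Since $\nabla f(z_\omega)=0$, the quantities $\psi$, $\mu$, $\mathcal I$ and $\Sigma_g$ are those of model (9) at $(0,z_\omega)$. So conditions 3 and 5 hold, and $v^T\Sigma_gv\to\tau^2$ for the coordinate $\varphi_1$. Suppose that an estimator satisfies (8) for this coordinate along all sequences of true values. Then the sign of $-\hat\varphi_1$ estimates $\omega_i$ with error probability tending to $P\{\mathcal N(0,1)>2\}<1/16$. This is a contradiction.

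It remains to check conditions 1 and 2. We first choose $B_0$ so that
$$|\partial_v^jf|\le C^j(j!)^{1+\beta}\qquad(1\le j\le s). \tag{22}$$
If $s<\infty$, any fixed $B_0$ works, because $N^{-1/2}\lambda^{-s}$ is bounded.

If $s=\infty$, put $P=\lfloor\log N/(2+2\beta)\rfloor$, so that $\lambda\ge c_0P^{-\beta}$. We use the classical infinite convolution (Hörmander, 1983, section 1.3). Let $B_0$ be the indicator of $[-\frac1{10},\frac1{10}]$ convolved with the uniform densities on $[-b_l,b_l]$, where
$$b_l=c_\beta\,P^\beta\max(l,P)^{-1-\beta},\qquad l\ge1.$$
We have $\sum_lb_l\le c_\beta(1+1/\beta)$, and choose $c_\beta$ to make this bound $1/20$. Then $B_0$ has the required plateau and support. For $l\le j$, it satisfies $|B_0^{(l)}|\le(b_1\cdots b_l)^{-1}\le b_j^{-l}$.

The $j$th derivative of $z\mapsto B_0(|z|^2)$ along a unit vector $v$ is
$$\sum_{l\le j/2}\frac{j!}{l!\,(j-2l)!}\,(2v^Tz)^{j-2l}B_0^{(j-l)}(|z|^2).$$
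On the support, $|2v^Tz|\le1$. The coefficient is at most $3^jl!\le3^jb_j^{-l}$, since $j\le1/b_j$. The sum is therefore at most $(C/b_j)^j$ in absolute value. Using $x^j\le e^xj!$ and $e^{(1+\beta)P}\le\sqrt N$, we get
$$|\partial_v^jf|\le N^{-1/2}C^j\max(j,P)^{(1+\beta)j}\le C^j(j!)^{1+\beta},$$
which is (22).

Finally, write $r_\theta=\exp\{U^T(\Phi(\theta)-\Phi(\theta^\star))\}$, with $U=(\mathbf u,1)$ and $\Phi(\theta)=(\varphi_1+f(z),z,c)$. The first two derivatives of $\Phi$ are bounded. This gives condition 2 as in the proof of Corollary 1, as well as $\|r_\theta\|_8\le C$. By (22), the Taylor coefficients $\Phi_l$ of $t\mapsto\Phi(\theta+tv)$ satisfy $|\Phi_l|\le C^l(l!)^\beta$ for $l\ge1$. For $j\ge1$,
$$\frac{\partial_v^jr_\theta}{j!}=r_\theta\sum_{k=1}^j\frac1{k!}\sum_{\substack{l_1+\dots+l_k=j\\ l_1,\dots,l_k\ge1}}(U^T\Phi_{l_1})\cdots(U^T\Phi_{l_k}).$$
Since $\|v^TU\|_p\le Cp$ and $l_1!\cdots l_k!\le j!$, each product has $\|\cdot\|_8$ norm at most $(Ck)^kC^j(j!)^\beta$. There are $2^{j-1}$ products, and $k^k\le e^kk!$. Condition 1 follows. ∎

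### A.6 PROOF OF THEOREM 5

Let $G(t)=g_2'(e^t)/g_2'(1)$ and $t=\hat\theta^T\psi$, where $\psi=(\mathbf u,1)$. Stationarity means
$$\operatorname*{mean}_{\mathbf x}G(t)\psi=\operatorname*{mean}_{\mathbf y}e^tG(t)\psi. \tag{23}$$
Three facts hold on each sample. First, $\max|\psi|=O_P(\sqrt D)$, so $\max|t|=O_P(1)$. Second, the average of $\psi\psi^T$ is $\mathrm{Id}+o_P(1)$ in operator norm. Third, $\sup_{|v|=1}\operatorname{mean}|v^T\psi|^3=O_P(1)$. The last fact follows from Chevet's inequality, which bounds the expected $\ell_2\to\ell_3$ norm of an $N\times n$ standard Gaussian matrix by $C(N^{1/3}+\sqrt n)$.

Expanding (23) to first order leaves a remainder of norm $O_P(|\hat\theta|^2)$. With $\bar{\mathbf x}$ and $\bar{\mathbf y}$ the sample means, this gives
$$\hat\theta=(\bar{\mathbf x}-\bar{\mathbf y},0)+o_P(\sqrt{D/N}).$$
Expanding the last coordinate of (23) to second order leaves a remainder $O_P(|\hat\theta|^3)$. The terms with $G''(0)$ cancel up to $o_P(D/N)$, and
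$$\hat c=G'(0)\,\hat\varphi^T(\bar{\mathbf x}-\bar{\mathbf y})-\hat\varphi^T\bar{\mathbf y}-\big(\tfrac12+G'(0)\big)|\hat\theta|^2+o_P(D/N)=\tfrac12\big(|\bar{\mathbf y}|^2-|\bar{\mathbf x}|^2\big)+o_P(D/N).$$
The claim follows because $N|\bar{\mathbf x}|^2/D\to1$ and $N|\bar{\mathbf y}|^2/D\to\gamma$ in probability. ∎

## References

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chehab, O., Gramfort, A. and Hyvärinen, A. (2023). Optimizing the noise in self-supervised learning: from importance sampling to noise-contrastive estimation. arXiv:2301.09696.

Gutmann, M. and Hyvärinen, A. (2012). Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *Journal of Machine Learning Research* 13.

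Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 57.

Lee, H., Pabbaraju, C., Sevekari, A. and Risteski, A. (2022). Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics* 1738. Springer.

Pihlaja, M., Gutmann, M. and Hyvärinen, A. (2010). A family of computationally efficient and simple estimators for unnormalized statistical models. *Proceedings of UAI*; on arXiv since 2012.

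Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics* 16.

Riou-Durand, L. and Chopin, N. (2018). Noise contrastive estimation: asymptotics, comparison with MC-MLE. arXiv:1801.10381.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Ryu, J. J., Shah, A. and Wornell, G. W. (2024). A unified view on learning unnormalized distributions via noise-contrastive estimation. arXiv:2409.18209.

Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *International Mathematics Research Notices*; arXiv:1606.03557.

Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. *Proceedings of AISTATS*; arXiv:1901.07710.

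Uehara, M., Matsuda, T. and Komaki, F. (2018). Analysis of noise contrastive estimation from the perspective of asymptotic variance. arXiv:1808.07983.
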